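# Convex Hull Representations of Almost Linear Size in the Horizon for Dynamic Fixed-Charge Problems with Integer Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct small, exact, higher dimensional representations of the convex hull of a fixed-charge set with $n$ nested constraints. We assume that the data are integers and that the capacities are at most $U$ and take $d$ distinct values. The convex hull then has a linear formulation of size $dU^2n\cdot2^{O(\sqrt{\log(nU)})}$, and another of size $2^{O(U)}n\log^2n$. By comparison, the general disjunctive constructions are exponential in $n$, and the dynamic programming formulation has order $n^2U^2$ in the worst case. We also show that, for large $U$ and $n$ at least a constant times $\log U$, some instances need $nU^{\Omega(1)}$ inequalities. The upper bounds place no restriction on the linear objective and apply to single-item capacitated lot-sizing with integer data.

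**Keywords:** dynamic fixed-charge problems, capacitated lot-sizing, convex hull, extended formulations, min-plus convolution

Single-item capacitated lot-sizing combines a fixed charge on each activity with nested bounds on cumulative activity. Glover and Sherali (2005) studied this structure through the set

$$
X_n=\Big\{(x,y)\in\mathbb R^n\times\{0,1\}^n:\ 0\le x_k\le\alpha_ky_k,\quad \sum_{j=1}^kx_j\le\beta_k,\quad k=1,\dots,n\Big\},\tag{1}
$$

taking $\beta_1=\alpha_1$. After time is reversed, the $\alpha_k$ are production capacities and the $\beta_k$ are cumulative demands. They described $\operatorname{conv}(X_2)$ explicitly and proposed an inductive scheme for representing $\operatorname{conv}(X_n)$ with additional variables. They gave no size bound. The general constructions behind their scheme (Sherali and Adams, 1994; Balas, 1998) have size exponential in $n$.

Strong valid inequalities for this set were derived by Pochet and Wolsey (1993), Loparic, Marchand, and Wolsey (2003), and Atamtürk and Muñoz (2004). The convex hull is known in the uncapacitated case (Barany, Van Roy, and Wolsey, 1984). For equal capacities there are formulations with $O(n^3)$ variables and constraints (Pochet and Wolsey, 1993; Van Vyve, 2006). For unrestricted data no small formulation exists, because every knapsack polytope is affinely equivalent to a face of some $\operatorname{conv}(X_n)$. The knapsack lower bounds of Pokutta and Van Vyve (2013) and Göös, Jain, and Watson (2018) were recently raised to $2^{\Omega(n)}$ by Pelleriti and Pokutta (2026).

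The magnitude of the data must therefore enter any general polynomial bound. Throughout, $n\ge2$, the $\alpha_k$ are positive integers, and the $\beta_k$ are nonnegative integers. The capacities are at most $U$ and take $d\le\min\{n,U\}$ distinct values. Replacing $\beta_k$ by the maximum of $\sum_{j\le k}x_j$ over $X_n$, we may assume that

$$
\beta_0=0,\qquad \beta_{k-1}\le\beta_k\le\beta_{k-1}+\alpha_k,\quad k=1,\dots,n.\tag{2}
$$

The *size* of a linear system is its total number of variables, constraints, and nonzero coefficients.

In this setting, the dynamic program of Florian, Lenstra, and Rinnooy Kan (1980) gives an exact shortest path formulation by the method of Eppen and Martin (1987). In the worst case its network has order $n^2U$ nodes and $n^2U^2$ arcs. We know of no earlier formulation for this class that is subquadratic in $n$, even for an arbitrary fixed $U$. Our main result is a representation of $\operatorname{conv}(X_n)$ of size

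$$
dU^2n\cdot2^{O(\sqrt{\log(nU)})}.\tag{3}
$$

Up to a subpolynomial factor, this replaces one factor $n$ in the arc count by $d$. We also give a representation of size

$$
2^{O(U)}\,n\log^2n,\tag{4}
$$

which is better when $U$ is fixed. Both bounds hold for the lot-sizing polytope with zero initial inventory, which is the face $\sum_jx_j=\beta_n$.

We borrow from knapsack algorithms the idea of grouping items of equal weight, so that each group contributes a convolution with a convex sequence (Kellerer and Pferschy, 2004; Axiotis and Tzamos, 2019). Such a convolution can be computed in linear time by matrix searching (Aggarwal et al., 1987). This does not yield a linear formulation, because the entries examined depend on the objective. Our principal tool is a single linear system of almost linear size that certifies all such convolutions.

Section 1 constructs that system, and Section 2 combines it with a subdivision of the horizon to prove (3). Section 3 proves (4). Section 4 shows that the product of $n$ and a power of $U$ is unavoidable.

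## 1. A linear system for convolution with a convex sequence

A *triple of order $N$* is $\Theta=(f,g,h)$, where $f$ and $g$ are real functions on $\{0,\dots,N-1\}$ and $h$ is a real function on $\{1-N,\dots,N-1\}$. We call it *valid* if

$$
g(v)\le f(u)+h(v-u)\qquad\text{for all }u,v.\tag{5}
$$

We want to replace these $N^2$ inequalities by a much smaller system that excludes no valid triple with $h$ convex.

Define the *margin* of $\Theta$ as $\mu(\Theta)=\max_{\lambda\in\mathbb R}\mu_\lambda(\Theta)$, where

$$
\mu_\lambda(\Theta)=\min_u[f(u)-\lambda u]+\min_w[h(w)-\lambda w]-\max_v[g(v)-\lambda v].
$$

The maximum exists because $\mu_\lambda$ is piecewise linear in $\lambda$ and bounded above by $f(0)+h(0)-g(0)$. The margin is positively homogeneous. It is also superadditive, since $\mu_{\lambda+\lambda'}(\Theta+\Theta')\ge\mu_\lambda(\Theta)+\mu_{\lambda'}(\Theta')$.

Let $\mathcal S_N$ be the cone of triples with nonnegative margin. Its members are valid. It has the following description of size $O(N)$, with auxiliary variables $\lambda,a,a'$:

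$$
f(u)\ge a+\lambda u,\qquad h(w)\ge a'+\lambda w,\qquad g(v)\le a+a'+\lambda v.
$$

Fix an integer $k\ge2$. We define polyhedral cones $\mathcal K_N$ for $N=1,k,k^2,\dots$, starting with $\mathcal K_1=\mathcal S_1$. For $N=kb$ and $0\le i,j<k$, the *block* $\Theta^{ij}$ is the triple of order $b$ given by

$$
u\mapsto f(ib+u),\qquad v\mapsto g(jb+v),\qquad w\mapsto h((j-i)b+w).
$$

Give this block the five *labels*

$$
\ell_r(i,j)=\big(r,\ \ 6i+r(j-i),\ \ (j-i)\bmod42\big),\qquad r=1,\dots,5.
$$

The second coordinate lies in $[0,6k-6]$, so the $k^2$ blocks share at most $1260k$ labels. We let $\Theta\in\mathcal K_N$ if there are triples $\Xi_\ell\in\mathcal K_b$, one for each label, such that

$$
\Theta^{ij}-\frac15\sum_{r=1}^5\Xi_{\ell_r(i,j)}\in\mathcal S_b\qquad\text{for all }i,j.\tag{6}
$$

Since $\mu_\lambda(\Theta^{ij})\ge\mu_\lambda(\Theta)$, taking every $\Xi_\ell=0$ shows that $\mathcal S_N\subseteq\mathcal K_N$.

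We first show that $\mathcal K_N$ contains a special family of triples. Let $\varphi:\mathbb Z\to\mathbb R$ have all its increments in $\{0,1\}$, and put $\psi(z)=z-\varphi(z)$. For an interval $Q=[z,z']$ with integer endpoints, write

$$
\varphi(Q)=\varphi(z')-\varphi(z),\qquad \psi(Q)=\psi(z')-\psi(z),\qquad \omega(Q)=\min\{\varphi(Q),\psi(Q)\}.
$$

Both $\varphi$ and $\psi$ are nondecreasing. Hence, for subintervals $Q_r$ of an interval $R$ with disjoint interiors,

$$
\sum_r\omega(Q_r)\le\omega(R).\tag{7}
$$

Given integers $p,p'$, let $Q$ be the smallest interval containing $[p,p+N-1]$ and $[p',p'+N-1]$. Define the triple $\Theta_N(p,p')$ by

$$
f(u)=\varphi(p+u),\quad g(v)=\varphi(p'+v),\quad h(w)=\min\{e^+,\ 4\varphi(Q),\ e+4\psi(Q)\},\tag{8}
$$

where $e=p'-p+w$ and $e^+=\max\{e,0\}$. We call $Q$ the *span* of this triple.

**Proposition 1.** For all $\varphi,p,p'$ as above and every power $N$ of $k$, we have $\Theta_N(p,p')\in\mathcal K_N$.

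*Proof.* Write $\Theta=\Theta_N(p,p')$, $\xi=p+u$, and $\eta=p'+v$. For $\Theta$ and for each of its blocks, with extrema taken over the corresponding ranges,

$$
\begin{aligned}
\mu_0&=\min\varphi(\xi)+\min h-\max\varphi(\eta),\\
\mu_1&=\min\psi(\eta)+\min(h-e)-\max\psi(\xi).
\end{aligned}\tag{9}
$$

In the same way,

$$
\begin{aligned}
\mu_0(-\Theta)&=\min\varphi(\eta)-\max h-\max\varphi(\xi)\ge-5\varphi(Q),\\
\mu_{-1}(-\Theta)&=\min\psi(\xi)-\max(h-e)-\max\psi(\eta)\ge-5\psi(Q).
\end{aligned}
$$

Thus every triple of the form (8) satisfies

$$
\mu(-\Theta)\ge-5\,\omega(Q).\tag{10}
$$

We proceed by induction on $N$. For $N=1$, the difference $\varphi(p')-\varphi(p)$ is at most each of the three terms defining $h(0)$, so $\Theta\in\mathcal S_1$.

Let $N=kb$ and put $e_{ij}=p'-p+(j-i)b$. Call a block *near* if $|e_{ij}|<3b$, and *far* otherwise. The near blocks have at most six values of $j-i$, and these are consecutive. A label therefore belongs to at most one near block: its third coordinate determines $j-i$, and its second then determines $i$.

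If $\ell$ is a label of the near block $(i,j)$, set $\Xi_\ell=\Theta_b(p+ib,p'+jb)$, which lies in $\mathcal K_b$ by induction. Set all other $\Xi_\ell=0$. We verify (6).

For a near block, the five triples in (6) coincide, and their span is contained in $Q$. The difference in (6) is therefore $(0,0,h')$ with $h'\ge0$, and it lies in $\mathcal S_b$.

Now fix a far block $(i,j)$, and write $\xi_0=p+ib$ and $e_0=e_{ij}$. Let

$$
R=[\xi_0+b,\ \xi_0+e_0]\ \text{ if }e_0>0,\qquad R=[\xi_0+e_0+b,\ \xi_0]\ \text{ if }e_0<0.
$$

This interval lies between the ranges of $\xi$ and $\eta$ in the block, and $R\subseteq Q$. We claim that

$$
\mu(\Theta^{ij})\ge\omega(R).\tag{11}
$$

*Case (i): $e_0\ge3b$.* On the block we have $e>0$ and $h=\min\{e,4\varphi(Q)\}$.

- If $h=e$ throughout the block, then (9) gives $\mu_1\ge\psi(R)$.
- Otherwise $4\varphi(Q)<e_0+b\le2(e_0-b)$. Hence $h\ge2\varphi(Q)$ throughout the block, and (9) gives $\mu_0\ge\varphi(Q)\ge\varphi(R)$.

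*Case (ii): $e_0\le-3b$.* On the block we have $e<0$ and $h-e=\min\{|e|,4\psi(Q)\}$.

- If $h=0$ throughout the block, then $\mu_0\ge\varphi(R)$.
- Otherwise $4\psi(Q)<|e_0|+b\le2(|e_0|-b)$. Hence $h-e\ge2\psi(Q)$ throughout the block, and $\mu_1\ge\psi(Q)\ge\psi(R)$.

This proves (11).

It remains to locate the near blocks that share a label with $(i,j)$. Suppose that $\ell_r(i,j)$ belongs to the near block $(i_r,j_r)$. Then $j-i=j_r-i_r+42t$ for an integer $t\ne0$ that does not depend on $r$. The second coordinate of the label gives $i_r=i+7tr$. The span $Q_r$ of $\Xi_{\ell_r(i,j)}$ therefore satisfies

$$
Q_r\subseteq\xi_0+[(7tr-3)b,\ (7tr+4)b].
$$

For distinct $r$ these intervals have disjoint interiors. They also lie in $R$:

- If $t\ge1$, then $7t-3\ge1$ and $e_0>(42t-3)b\ge(35t+4)b$.
- If $t\le-1$, then $7t+4\le0$ and $e_0+b<(42t+4)b\le(35t-3)b$.

By superadditivity, (10), and (11), the difference in (6) has margin at least $\omega(R)-\sum_r\omega(Q_r)$, where the sum is over the labels shared with near blocks. This is nonnegative by (7). $\square$

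The next result passes from these special triples to all convex $h$. It uses the classical extremal property of the monotone coupling (see Tchen, 1980), which we verify in the form needed.

**Proposition 2.** Let $N=k^L$. The cone $\mathcal K_N$ is the projection of a homogeneous linear system of size $O(1260^LkN)$. All its members are valid, and it contains every valid triple in which $h$ is convex.

*Proof.* By (6), the size satisfies $\Lambda(kb)\le1260k\,\Lambda(b)+O(k^2b)$, which gives the stated bound. A triple is valid exactly when all its blocks are valid. Validity of the members of $\mathcal K_N$ therefore follows from (6) by induction.

For the last assertion, take a nonzero linear functional

$$
\Phi(f,g,h)=\sum_uA(u)f(u)-\sum_vB(v)g(v)+\sum_wC(w)h(w)
$$

that is nonnegative on the closed convex cone $\mathcal K_N$. It suffices to show that $\Phi\ge0$ on valid triples with convex $h$.

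The cone $\mathcal S_N$ contains all triples with $f,h\ge0\ge g$, so $A,B,C\ge0$. It also contains $\pm(1,1,0)$ and $\pm(0,1,1)$, so $A,B,C$ have equal sums. After scaling, they are the distributions of random variables $\mathbf u,\mathbf v,\mathbf w$. Since $\pm(\mathrm{id},\mathrm{id},\mathrm{id})\in\mathcal S_N$, we have $\mathbb E\mathbf w=\mathbb E(\mathbf v-\mathbf u)$.

Realize $\mathbf u$ and $\mathbf v$ as nondecreasing functions of one uniform random variable, and fix an integer $t$. For each integer $z$, one of the events $\{\mathbf v-t>z\}$ and $\{\mathbf u>z\}$ contains the other. Let $\varphi(z+1)-\varphi(z)$ be $1$ when the first event has the larger probability, and $0$ otherwise. Then

$$
\mathbb E\varphi(\mathbf v-t)-\mathbb E\varphi(\mathbf u)=\sum_z\Pr(\mathbf u\le z<\mathbf v-t)=\mathbb E(\mathbf v-\mathbf u-t)^+.
$$

The triple $(\varphi(u),\varphi(v-t),(w-t)^+)$ arises from $\Theta_N(0,-t)$ by increasing $h$, so it lies in $\mathcal K_N$ by Proposition 1. Applying $\Phi$ to it gives

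$$
\mathbb E(\mathbf w-t)^+\ge\mathbb E(\mathbf v-\mathbf u-t)^+.
$$

A convex sequence $h$ is an affine function plus a nonnegative combination of the functions $(w-t)^+$. Hence $\mathbb Eh(\mathbf w)\ge\mathbb Eh(\mathbf v-\mathbf u)$. For a valid triple the right side is at least $\mathbb Eg(\mathbf v)-\mathbb Ef(\mathbf u)$, and so $\Phi\ge0$. $\square$

Call a function $h$ on an integer interval *$q$-convex* if $h(w-q)+h(w+q)\ge2h(w)$ wherever the three terms are defined. We will use Proposition 2 in the following form.

**Corollary 1.** Let $1\le q\le N$ be integers, and let $A,B$ be nonempty integer intervals with $|A+B|\le N$. Consider the inequalities

$$
g(u+w)\le f(u)+h(w),\qquad u\in A,\ w\in B.\tag{12}
$$

There is a homogeneous linear system of size $qN\cdot2^{O(\sqrt{\log N})}$, in $f,g,h$ and auxiliary variables, that implies (12). Every solution of (12) with $h$ $q$-convex extends to a solution of this system.

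*Proof.* First let $q=1$ and $N\ge2$, the case $N=1$ being trivial. Put $L=\lceil\sqrt{\log_2N}\rceil$ and $k=2^{\lceil(\log_2N)/L\rceil}$. Then $k\le2^L$ and $N\le k^L\le2^LN$. Translate $A$ and $B$ to start at zero. Require $(f,g,h)$ to extend to a member of $\mathcal K_{k^L}$, treating the missing values as auxiliary variables. This system implies (12) and has the stated size.

Conversely, suppose (12) holds with $h$ convex. Extend $h$ convexly, steeply enough that (5) holds for all $u\in A$ and $v\in A+B$. Next choose the missing values of $g$ sufficiently small, and then those of $f$ sufficiently large. The resulting triple is valid, and Proposition 2 applies.

For general $q$, split (12) according to the residues of $u$ and $w$ modulo $q$. This gives at most $q^2$ instances of the first case, each of length at most $\lceil N/q\rceil$. $\square$

## 2. A convex hull representation of almost linear size

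We will describe the cone of inequalities $c\cdot x+\gamma\cdot y\ge\delta$ that are valid for $X_n$ and then dualize, in the spirit of Martin (1991). For fixed binary $y$, the constraints in (1) form an interval matrix. Thus $\operatorname{conv}(X_n)$ is the convex hull of the integer points of $X_n$.

Given $(c,\gamma)$, the least cost of the amount $z$ in period $j$ is

$$
t_j(0)=\min\{0,\gamma_j\},\qquad t_j(z)=c_jz+\gamma_j,\quad z=1,\dots,\alpha_j.
$$

The following elementary fact supplies the convex sequences for Corollary 1.

**Proposition 3.** If all periods in a set $J$ have capacity $q$, then the function

$$
T(z)=\min\Big\{\sum_{j\in J}t_j(z_j):\ z_j\in\{0,\dots,q\},\ \sum_{j\in J}z_j=z\Big\},\qquad 0\le z\le q|J|,
$$

is $q$-convex.

*Proof.* Fixing the setups and taking an optimal vertex shows that some optimal solution has at most one coordinate outside $\{0,q\}$. Choose such solutions for the totals $z-q$ and $z+q$. They have $\lfloor z/q\rfloor-1$ and $\lfloor z/q\rfloor+1$ coordinates equal to $q$, respectively.

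At least two coordinates therefore equal $q$ in the second solution but not in the first. One of them is zero in the first solution. Exchanging this coordinate gives two solutions of total $z$ with the same combined cost. $\square$

**Example 1.** It matters that Corollary 1 assumes nothing about $f$. Suppose the first $k$ periods have $\alpha_j=2$, $\beta_j=2j$, $c_j=-1$, and $\gamma_j=2$. The least cost of reaching the cumulative amount $s\le2k$ is $0$ for even $s$ and $1$ for odd $s$. If the following periods have capacity $3$, this function must be convolved along progressions of step $3$, on which it alternates between $0$ and $1$.

To handle the nested constraints, observe that a slack of at least $Um$ cannot become negative within $m$ periods. Such a stretch of periods can be crossed by unconstrained convolutions. We apply this observation at every scale, in the usual divide-and-conquer manner.

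**Proposition 4.** For integer data with $d$ distinct capacities, all at most $U$, the polytope $\operatorname{conv}(X_n)$ is the projection of an explicit linear system of size $dU^2n\cdot2^{O(\sqrt{\log(nU)})}$.

*Proof.* Form a binary tree with root $\{1,\dots,n\}$. A node consisting of $m\ge2$ consecutive periods is split into consecutive parts of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. For a node $I$, let $I_q$ be its set of periods of capacity $q$.

*The system.* The variables are $c,\gamma,\delta$ and those introduced below. All amounts $s,z,z',z''$ are integers. The variables $T_{I,q}(z)$ are indexed by $0\le z\le q|I_q|$, with $T_{I,q}(0)=0$ by convention if $I_q=\emptyset$. A variable $\pi_k(s)$, where $0\le s\le\beta_k$, is created only if it occurs in a constraint.

(a) For each leaf $\{j\}$, with $q=\alpha_j$, require $T_{\{j\},q}(0)\le0$ and $T_{\{j\},q}(z)\le c_jz+\gamma_j$ for $0\le z\le q$.

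(b) For each node $I$ with children $I',I''$, and each capacity $q$ occurring in $I$, require

$$
T_{I,q}(z'+z'')\le T_{I',q}(z')+T_{I'',q}(z'')\qquad\text{for all }z',z''.
$$

(c) For each leaf $\{j\}$, require

$$
\pi_j(s+z)\le\pi_{j-1}(s)+T_{\{j\},\alpha_j}(z)
$$

whenever $s\ge0$, $\ 0\le\beta_{j-1}-s<5U$, $\ 0\le z\le\alpha_j$, and $s+z\le\beta_j$.

(d) For each internal node $I=\{a+1,\dots,b\}$, with $m=b-a$, put

$$
A_0=\{s\ge0:\ Um\le\beta_a-s<5Um\}.
$$

If $A_0\neq\emptyset$, list the capacities occurring in $I$ as $q_1,\dots,q_r$, and put $A_i=A_{i-1}+\{0,\dots,q_i|I_{q_i}|\}$. Require

$$
P_i(s+z)\le P_{i-1}(s)+T_{I,q_i}(z),\qquad s\in A_{i-1},\quad 0\le z\le q_i|I_{q_i}|,\quad i=1,\dots,r.
$$

Here $P_0$ stands for $\pi_a$, $P_r$ stands for $\pi_b$, and the other $P_i$ are new variables belonging to $I$. Note that $A_r\subseteq[0,\beta_a]\subseteq[0,\beta_b]$.

(e) Require $\pi_0(0)=0$ and $\delta\le\pi_n(s)$ for $0\le s\le\beta_n$.

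Each family in (b) and (d) has the form (12), with $h=T_{I'',q}$ or $h=T_{I,q_i}$. Replace it by the system of Corollary 1, using the corresponding capacity as the step and $N=5U|I|$. Call the result $\Sigma$.

*Every solution of $\Sigma$ gives a valid inequality.* A solution of $\Sigma$ satisfies (a)–(e). Fix an integer point $(x,y)\in X_n$ and let $s_k=\sum_{j\le k}x_j$. By (a) and (b),

$$
T_{I,q}\Big(\sum_{j\in I_q}x_j\Big)\le\sum_{j\in I_q}(c_jx_j+\gamma_jy_j).\tag{13}
$$

We claim that every node $I=\{a+1,\dots,b\}$ with $\beta_a-s_a<5U|I|$ satisfies

$$
\pi_b(s_b)\le\pi_a(s_a)+\sum_{j\in I}(c_jx_j+\gamma_jy_j).\tag{14}
$$

For a leaf, this follows from (c) and (13). For an internal node of size $m$ with $\beta_a-s_a\ge Um$, it follows from (d) and (13).

In the remaining case $\beta_a-s_a<Um$. By (2), the slack $\beta_k-s_k$ grows by at most $U$ per period. A child of size $m'$ has $m\le3m'$, so its initial slack is less than $Um+U(m-m')\le5Um'$. By induction (14) holds for both children, and adding the two inequalities proves the claim.

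The root has initial slack zero. Hence (14) and (e) give $\delta\le c\cdot x+\gamma\cdot y$.

*Every valid inequality extends to a solution of $\Sigma$.* Let $T_{I,q}$ be the function of Proposition 3 for $J=I_q$. Let $\pi_k(s)$ be the least cost of reaching the cumulative amount $s$ in periods $1,\dots,k$, subject to the first $k$ nested constraints. By (2), this is finite for $0\le s\le\beta_k$. Define each intermediate $P_i$ as the exact min-plus convolution in (d).

Conditions (a), (b), (c), and (e) are immediate. The last inequality in (d) also holds. Indeed, any amounts chosen in $I$, starting from $s\in A_0$, keep the cumulative amount at most $\beta_a$ and are therefore feasible. Proposition 3 and Corollary 1 now supply the auxiliary variables.

*Size and dualization.* Parts (a), (c), and (e) have size $O(nU^2)$. A node $I$ and a capacity $q$ contribute $qU|I|\cdot2^{O(\sqrt{\log(nU)})}$ through (b) and (d). Since $\sum_I|I|=O(n\log n)$, the size of $\Sigma$ is bounded by (3).

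Write $\Sigma$ as $G\binom c\gamma+\delta\,g_0+Hw\ge0$, where $w$ collects all other variables. We have shown that its projection on $(c,\gamma,\delta)$ is exactly the cone of valid inequalities. By Farkas' lemma,

$$
\operatorname{conv}(X_n)=\Big\{(x,y):\ \exists\,\lambda\ge0\ \text{ with }\ G^T\lambda=\binom xy,\quad g_0^T\lambda=-1,\quad H^T\lambda=0\Big\}.
$$

This system has the same order of size as $\Sigma$. $\square$

## 3. A smaller representation when the largest capacity is fixed

The oscillation in Example 1 disappears along progressions of a suitable longer step. Periodic convexity of this kind is folklore for knapsack problems with small weights. The next result shows that it survives nested constraints.

**Proposition 5.** Let $L=\operatorname{lcm}(1,\dots,U)$ and $M=U^2L$. Let $F(s)$ be the minimum of $\sum_{j=1}^rt_j(z_j)$ over integers $0\le z_j\le\alpha_j\le U$ with total $s$, where each partial sum $z_1+\dots+z_k$ is restricted to a prescribed interval. Then

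$$
F(s-M)+F(s+M)\ge2F(s)
$$

whenever the left side is finite.

*Proof.* Let $z$ and $z'$ be optimal for $s-M$ and $s+M$, and put $\Delta_j=z'_j-z_j$. For a set $E$ of indices, let

$$
C_k=\sum_{j\le k,\ j\notin E}\Delta_j.
$$

We construct a set $E$ with $\sum_{j\in E}\Delta_j=M$ such that

$$
\Delta_j>0\ \text{ for all }j\in E,\qquad C_k\ge0\ \text{ whenever }E\cap\{1,\dots,k\}\ne\emptyset.\tag{15}
$$

Exchanging $z$ and $z'$ on $E$ then gives two vectors of total $s$ with the same combined cost. By (15), their partial sums lie between those of $z$ and $z'$, so both are feasible and the result follows.

Start with $E=\emptyset$. Suppose that $E$ satisfies (15) and that its sum is a multiple of $L$ smaller than $M$. Then $C_0=0$ and $C_r>U^2L$. For $i=1,\dots,UL$, let $j_i-1$ be the last index $k$ with $C_k\le iU$. We have

$$
j_i\notin E,\qquad 1\le\Delta_{j_i}\le U,\qquad C_k>iU\ \text{ for all }k\ge j_i.
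$$

Moreover, $C_{j_i}\le(i+1)U$, so $j_1<j_2<\cdots$. Adding any subset of these indices to $E$ therefore preserves (15).

Some value $q\le U$ occurs at least $L$ times among the $\Delta_{j_i}$. Add $L/q$ of the corresponding indices to $E$, which raises its sum by exactly $L$. Repeat until the sum is $M$. $\square$

When both sequences are convex, convolution amounts to merging their increments. We can then use the linear relaxation of comparator networks introduced by Goemans (2015) for the permutahedron.

**Proposition 6.** For integer data with capacities at most $U$, the polytope $\operatorname{conv}(X_n)$ is the projection of an explicit linear system of size $2^{O(U)}n\log^2n$.

*Proof.* Consider (12), with $A$ and $B$ starting at zero. Feed the increments of $f$ and of $h$ into the two input lists of a merging network with $O(N\log N)$ comparators (Batcher, 1968). For a comparator with inputs $a,b$, lower output $a'$, and upper output $b'$, impose

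$$
a'+b'=a+b,\qquad a'\le a,\qquad a'\le b.
$$

If $o_1,o_2,\dots$ are the outputs of the network, require

$$
g(v)\le f(0)+h(0)+o_1+\dots+o_v\qquad\text{for all }v\in A+B.
$$

This system implies (12). To see this, mark the first $u$ increments of $f$ and the first $w$ increments of $h$. Send the marks through the network, treating marked wires as smaller than unmarked ones. The sum of the values on marked wires never increases at a comparator. The marks end on the first $u+w$ outputs, so

$$
o_1+\dots+o_{u+w}\le f(u)-f(0)+h(w)-h(0).
$$

Conversely, suppose $f$ and $h$ are convex and satisfy (12). Exact comparators then sort the increments, and $f(0)+h(0)+o_1+\dots+o_v$ equals $\min_{u+w=v}\{f(u)+h(w)\}$. Hence the system is solvable.

Splitting by residues modulo $M$ gives a system of size $O(M^2N\log(2N))$ that implies (12) and admits every solution in which $f$ and $h$ are both $M$-convex. Use this system in place of Corollary 1 in the proof of Proposition 4.

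In the solution constructed in that proof, every $T_{I,q}$ has the form treated in Proposition 5. So does every $P_i$ with $i<r$: take periods $1,\dots,a$ with their nested constraints and with total restricted to $A_0$, followed by the periods of $I_{q_1},\dots,I_{q_i}$ without restrictions. All these functions are therefore $M$-convex, and the proof goes through.

Chebyshev's bound gives $M=2^{O(U)}$. The total size is $2^{O(U)}\sum_I|I|\log(2|I|)=2^{O(U)}n\log^2n$. $\square$

## 4. A lower bound on the size of any representation

Let $\operatorname{xc}(P)$ be the least number of inequalities in a linear system that projects onto a polytope $P$. This number does not increase on passing to a face or a projection. We use two known results.

- There are constants $D$ and $\varepsilon>0$ such that, for all large $m$, some graph on $m$ vertices with maximum degree at most $D$ has a stable set polytope with $\operatorname{xc}\ge2^{\varepsilon m}$ (Pelleriti and Pokutta, 2026, Main Theorem 4).
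- If $P$ and $P'$ are polytopes of positive dimension and one of them is a pyramid, then $\operatorname{xc}(P\times P')=\operatorname{xc}(P)+\operatorname{xc}(P')$ (Tiwary, Weltge, and Zenklusen, 2017).

We combine them through the base-four encoding of Pokutta and Van Vyve (2013), in the sparse form used by Schade, Sinha, and Weltge (2023) and by Pelleriti and Pokutta (2026).

**Proposition 7.** There are positive constants $\kappa,K,U_0$ such that, for all $U\ge U_0$ and $n\ge K\log U$, some set $X_n$ with integer data and capacities at most $U$ satisfies $\operatorname{xc}(\operatorname{conv}(X_n))\ge nU^\kappa$.

*Proof.* Take a graph as above with $m=\lfloor(\log_4U)/(1+D/2)\rfloor$. List its edges and its singleton vertex sets as $J_0,\dots,J_{p-1}$, and put $W=\sum_{i<p}4^i\le U$. Create the following items:

- one of weight $\sum_{i:\,v\in J_i}4^i$ for each vertex $v$;
- one of weight $4^i$ for each $i$;
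- one last item of weight $W$.

There are $n_0=O(\log U)$ items. Let $\Pi$ be the convex hull of the incidence vectors of the item sets of total weight $W$.

The only such set containing the last item consists of that item alone, so $\Pi$ is a pyramid. Among the other items, each base-four digit is used at most three times, so no carries occur. Each digit must thus be covered exactly once, and the base of $\Pi$ projects onto the stable set polytope. Hence $\operatorname{xc}(\Pi)\ge2^{\varepsilon m}$.

Choose $K$ so that $n\ge n_0$, and let $r=\lfloor n/n_0\rfloor$. Use $r$ consecutive copies of the item weights as capacities, with $\beta_k=iW$ throughout the $i$th copy. Give any remaining periods capacity $1$ and bound $rW$.

Consider the face on which $x_j=\alpha_jy_j$ for all $j$ and the nested constraint at the end of each copy is tight. It is affinely equivalent to $\Pi^r$. Therefore

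$$
\operatorname{xc}(\operatorname{conv}(X_n))\ge r\,2^{\varepsilon m}\ge\frac{n\,2^{\varepsilon m}}{2n_0}\ge nU^\kappa
$$

for a suitable $\kappa>0$ and all large $U$. $\square$

In the range covered by Proposition 7, the worst-case size of an exact representation thus lies between $nU^\kappa$ and $(nU^3)^{1+o(1)}$. The correct exponent of $U$ remains open, as does the existence of a representation of size $O(n)$ for each fixed $U$. The constants in Section 1 are large, and we make no claim about computational performance. It would be worthwhile to study whether the lower levels of the tree in Section 2 alone give useful relaxations for models that contain $X_n$.

## References

Aggarwal, A., M.M. Klawe, S. Moran, P. Shor, and R. Wilber. (1987). "Geometric Applications of a Matrix-Searching Algorithm." *Algorithmica* 2, 195–208.

Atamtürk, A. and J.C. Muñoz. (2004). "A Study of the Lot-Sizing Polytope." *Mathematical Programming* 99, 443–465.

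Axiotis, K. and C. Tzamos. (2019). "Capacitated Dynamic Programming: Faster Knapsack and Graph Algorithms." In *Proceedings of ICALP 2019*.

Balas, E. (1998). "Disjunctive Programming: Properties of the Convex Hull of Feasible Points." *Discrete Applied Mathematics* 89, 3–44.

Barany, I., T.J. Van Roy, and L.A. Wolsey. (1984). "Uncapacitated Lot-Sizing: The Convex Hull of Solutions." *Mathematical Programming Study* 22, 32–43.

Batcher, K.E. (1968). "Sorting Networks and Their Applications." In *Proceedings of the AFIPS Spring Joint Computer Conference*, 307–314.

Eppen, G.D. and R.K. Martin. (1987). "Solving Multi-Item Capacitated Lot-Sizing Problems Using Variable Redefinition." *Operations Research* 35, 832–848.

Florian, M., J.K. Lenstra, and A.H.G. Rinnooy Kan. (1980). "Deterministic Production Planning: Algorithms and Complexity." *Management Science* 26, 669–679.

Glover, F. and H.D. Sherali. (2005). "Some Classes of Valid Inequalities and Convex Hull Characterizations for Dynamic Fixed-Charge Problems under Nested Constraints." *Annals of Operations Research* 140, 215–233.

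Goemans, M.X. (2015). "Smallest Compact Formulation for the Permutahedron." *Mathematical Programming* 153, 5–11.

Göös, M., R. Jain, and T. Watson. (2018). "Extension Complexity of Independent Set Polytopes." *SIAM Journal on Computing* 47, 241–269.

Kellerer, H. and U. Pferschy. (2004). "Improved Dynamic Programming in Connection with an FPTAS for the Knapsack Problem." *Journal of Combinatorial Optimization* 8, 5–11.

Loparic, M., H. Marchand, and L.A. Wolsey. (2003). "Dynamic Knapsack Sets and Capacitated Lot-Sizing." *Mathematical Programming* 95, 53–69.

Martin, R.K. (1991). "Using Separation Algorithms to Generate Mixed Integer Model Reformulations." *Operations Research Letters* 10, 119–128.

Pelleriti, N. and S. Pokutta. (2026). "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence." arXiv:2612.35578.

Pochet, Y. and L.A. Wolsey. (1993). "Lot-Sizing with Constant Batches: Formulation and Valid Inequalities." *Mathematics of Operations Research* 18, 767–785.

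Pokutta, S. and M. Van Vyve. (2013). "A Note on the Extension Complexity of the Knapsack Polytope." *Operations Research Letters* 41, 347–350.

Schade, J., M. Sinha, and S. Weltge. (2023). "Lower Bounds on the Complexity of Mixed-Integer Programs for Stable Set and Knapsack." arXiv:2308.16711.

Sherali, H.D. and W.P. Adams. (1994). "A Hierarchy of Relaxations and Convex Hull Characterizations for Mixed-Integer Zero-One Programming Problems." *Discrete Applied Mathematics* 52, 83–106.

Tchen, A.H. (1980). "Inequalities for Distributions with Given Marginals." *Annals of Probability* 8, 814–827.

Tiwary, H.R., S. Weltge, and R. Zenklusen. (2017). "Extension Complexities of Cartesian Products Involving a Pyramid." *Information Processing Letters* 128, 11–13.

Van Vyve, M. (2006). "Linear-Programming Extended Formulations for the Single-Item Lot-Sizing Problem with Backlogging and Constant Capacity." *Mathematical Programming* 108, 53–77.
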